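\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{{\rm E}_{\theta}}
\newcommand{\VW}{{\rm Var}^{\rm W}_{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}_{\theta}}
\newcommand{\Nc}{\mathcal{N}_{\theta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{On the second-order attainment of the\\ Wasserstein--Cramer--Rao lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Wasserstein--Cramer--Rao inequality limits how insensitive an estimator can be to additive noise.
Several estimators based on $n$ observations are known to reach this limit at the leading order $n^{-1}$.
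We determine the term of order $n^{-2}$.
For smooth models with any dimension of data and parameter, we derive a lower bound on this term that holds, on average over the parameter, for all asymptotically unbiased estimators, and we construct an estimator that attains it at every parameter value.
In contrast to the maximum likelihood estimator in the classical theory, the Wasserstein estimator is generally not second-order efficient.
In one-parameter models, it is so exactly when the model satisfies the e-geodesic equation of the Otto metric or the Wasserstein score is proportional to the Fisher score.
In location-scale families with kurtosis $\kappa$, the optimal coefficient for the scale is $(\kappa+3)/4$, and the Wasserstein estimator attains it.
\end{abstract}

\section{Introduction}
In a regular statistical model, many estimators attain the Cramer--Rao lower bound asymptotically.
They are distinguished by the term of order $n^{-2}$ in their variance.
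In curved exponential families, this term is minimized by the bias-corrected maximum likelihood estimator (MLE) \cite{Rao,Efron,Amari}.
The minimum is the sum of the correction of Bhattacharyya \cite{Bhat} and a term given by the statistical curvature of the model.
This property is called the second-order efficiency of the MLE.

Li and Zhao \cite{LZ} introduced a Cramer--Rao inequality for the Wasserstein variance, which measures the response of an estimator to small additive noise \cite{affine}.
They also defined the Wasserstein estimator as a root of the Wasserstein score equation.
Nishimori and Matsuda \cite{NM} showed that exact attainment of the bound in one-parameter models characterizes the e-geodesics of Ay \cite{Ay}.
They further showed that, in location-scale families, the Wasserstein variance of the Wasserstein estimator exceeds the bound by $o(n^{-1})$.
Garc\'ia Trillos, Jaffe and Sen \cite{GJS} characterized exact attainment for several parameters, proved the asymptotic efficiency of Wasserstein projection estimators and their one-step approximations, and gave superefficient estimators of Hodges type.
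Jaffe, Yang, Garc\'ia Trillos and Sen \cite{JYGS} proved the asymptotic efficiency of the Wasserstein estimator in general models.
In these two papers, asymptotic efficiency means that $n$ times the squared gradient of the estimator converges in probability to the optimal constant.
Thus, the existing asymptotic results concern the order $n^{-1}$.
They neither say how closely the bound can be approached nor rank the efficient estimators.

Here, we solve these problems at the order $n^{-2}$.
Section~\ref{sec:review} fixes the setting.
Section~\ref{sec:general} contains the main result: the smallest possible excess over the Wasserstein--Cramer--Rao bound is asymptotically $\Gamma(\theta)/n^2$, where $\Gamma(\theta)$ is the value of a least-norm problem.
Section~\ref{sec:West} computes the excess of the Wasserstein estimator and determines when it is optimal.
Section~\ref{sec:ls} treats location-scale families, where the $o(n^{-1})$ of \cite{NM} is replaced by an exact constant and a matching lower bound.
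The proofs use the projections of Hoeffding \cite{Hoeffding} and the one-step construction of Le Cam \cite[Section~5.7]{vV}, which was applied to the Wasserstein variance in \cite{GJS}.
The idea of relating a second-order kernel to the derivative of an influence function comes from the theory of higher-order influence functions \cite{Robins}.

\section{Wasserstein--Cramer--Rao inequality}\label{sec:review}
Let $x_1,\dots,x_n$ be independent observations from a distribution $P_\theta$ with density $p(x;\theta)$ on $\R^d$, where $\theta$ lies in an open set $\Theta\subset\R^k$.
We write $\partial_i=\partial/\partial\theta_i$ and $\partial=(\partial_1,\dots,\partial_k)^\top$.
The symbol $\nabla$ denotes the gradient in the data, and $\nabla_t$ the gradient in $x_t$.
For functions on $\R^d$, put
\[
\ip{\phi}{\phi'}=\E[(\nabla\phi)^\top\nabla\phi'],\qquad \tilde\phi=\phi-\E[\phi].
\]
We assume the following two conditions throughout.
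\begin{itemize}
\item[(A1)] The set $\Omega=\{(x,\theta):p(x;\theta)>0\}$ is open, $p$ is continuous on $\Omega$, and each section $\Omega_\theta=\{x:p(x;\theta)>0\}$ is connected.
\item[(A2)] There are Wasserstein score functions $\Phi=(\Phi_1,\dots,\Phi_k)^\top$, smooth on $\R^d\times\Theta$, such that $\E[\Phi_i]=0$ and $\partial_i\E[\phi]=\ip{\phi}{\Phi_i}$ for all $\phi\in C_c^\infty(\R^d)$.
The Wasserstein information matrix $G=(\ip{\Phi_i}{\Phi_j})_{ij}$ is finite, positive definite and smooth in $\theta$.
\end{itemize}
The identity in (A2) is the weak form of the continuity equation $\partial_ip+\nabla\cdot(p\nabla\Phi_i)=0$.
The support may depend on $\theta$, and the Fisher information need not exist.
We write $G^{-1}=(G^{ij})$ and $\Phi^i=\sum_jG^{ij}\Phi_j$.

To construct estimators, we need one more condition.
For a compact set $C\subset\Theta$ and an integer $r$, let $M(x)$ be one plus the supremum over $C$ of the norms of the $\theta$-derivatives of $\Phi(x;\theta)$ and $\nabla\Phi(x;\theta)$ of orders $0,\dots,r$.
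We call $M$ an envelope.
\begin{itemize}
\item[(A3)] The map $\theta\mapsto P_\theta$ is injective, and $\sup_{\theta\in C}\E[M^21(M>c)]\to0$ as $c\to\infty$ for every $C$ and $r$.
\end{itemize}

We record some standard consequences.
By (A1) and dominated convergence, $\int(p(x;\theta)-p(x;\eta))_+\dd x\to0$ as $\eta\to\theta$, so $P_\theta$ is continuous in total variation.
Under (A3), it follows that $\E[\phi(x;\theta)]$ is continuous whenever $\phi$ is continuous and, locally in $\theta$, is $O(M^2)$.
Also, (A2) gives
\begin{align}\label{diff}
\partial_i\E[\phi(x;\theta)]=\E[\partial_i\phi]+\ip{\phi}{\Phi_i}
\end{align}
for smooth $\phi$ supported in a fixed compact set of $x$.
Under (A3), a cutoff in $x$ extends \eqref{diff} to smooth $\phi$ for which $\phi$, $\partial_i\phi$ and $\nabla\phi$ are $O(M)$ locally in $\theta$.

By an \emph{estimator} we mean a locally Lipschitz function $T:\R^{dn}\to\R$ such that $\E[T^2]$ and the Wasserstein variance
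\[
\VW(T)=\sum_{t=1}^n\E\|\nabla_tT\|^2
\]
are locally bounded in $\theta$.
If a locally Lipschitz function and its gradient are square integrable for a finite absolutely continuous measure, then the function is a limit of $C_c^\infty$ functions in the corresponding Sobolev norm (truncate, cut off and mollify; see also \cite[Proposition~2.4]{JYGS}).
For $T\in C_c^\infty$, (A2) and the product rule show that $m(\theta)=\E[T]$ satisfies
\begin{align}\label{dm}
\partial_im=\sum_{t=1}^n\E[(\nabla_tT)^\top\nabla\Phi_i(x_t;\theta)].
\end{align}
Approximation with respect to $\int_UP_\theta^n\dd\theta$, for relatively compact $U\subset\Theta$, shows that \eqref{dm} is the weak derivative of $m$ for every estimator.
We always use this version of $\partial m$.
Completing the square gives
\begin{align}\label{gap}
\Delta_\theta(T):=\VW(T)-\frac1n(\partial m)^\top G^{-1}\partial m
=\frac1{n^2}\min_{c\in\R^k}\sum_{t=1}^n\E\|n\nabla_tT-\nabla(c^\top\Phi)(x_t)\|^2,
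\end{align}
with the minimum at $c=G^{-1}\partial m$.
The Wasserstein--Cramer--Rao inequality \cite{LZ} is the statement $\Delta_\theta(T)\ge0$.
We call $\Delta_\theta(T)$ the \emph{excess} of $T$.

\section{Second-order Wasserstein efficiency in general models}\label{sec:general}
Let $\chi:\Theta\to\R$ be a smooth estimand.
We call a sequence of estimators $T_n$ \emph{asymptotically unbiased} if $\E[T_n]\to\chi(\theta)$ in $L^1_{\rm loc}(\Theta)$.
No rate is required.
Define
\[
\psi(x;\theta)=\sum_i\partial_i\chi(\theta)\,\Phi^i(x;\theta),\qquad h_i=\partial_i\psi-\E[\partial_i\psi].
\]
Under (A3), applying \eqref{diff} to $\E[\psi]=0$ gives $h_i=\partial_i(\chi+\psi)$.

Fix $\theta$ and let $H$ be the space of centered functions in $L^2(P_\theta)$.
Let $V$ be the completion of $\{\tilde\phi:\phi\in C_c^\infty\}$ in the norm $(\E[\phi^2]+\ip{\phi}{\phi})^{1/2}$.
By (A1), the elements of $V$ are functions in $H$ that have a weak gradient on $\Omega_\theta$ and are determined by it.
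Put
\[
(\phi\odot\phi')(x,y)=\tilde\phi(x)\nabla\phi'(y)+\tilde\phi'(x)\nabla\phi(y),
\]
and let $\Kc$ be the closed span of $\{\phi\odot\phi':\phi,\phi'\in V\}$ in $L^2(P_\theta\times P_\theta;\R^d)$, whose norm we denote by $\|\cdot\|_\theta$.
Define bounded operators $A_i:\Kc\to H$ by
\[
(A_iK)(x)=\int K(x,y)^\top\nabla\Phi_i(y;\theta)\,p(y;\theta)\dd y .
\]
The second-order coefficient is
\begin{align}\label{Gamma}
\Gamma(\theta)=\min\left\{\|K\|_\theta^2 : K\in\Kc,\ A_iK=h_i\ (i=1,\dots,k)\right\}.
\end{align}
We call $K$ \emph{feasible} if it satisfies these constraints.
We set $\Gamma(\theta)=\infty$ if there is no feasible $K$, in particular if some $\partial_i\psi\notin L^2(P_\theta)$.
The function $\Gamma$ is measurable, because it is the supremum over $N\in\mathbb{N}$ of the infimum of $\|K\|_\theta^2+N\sum_i\E[(A_iK-h_i)^2]$ over a countable dense family of kernels built from $C_c^\infty$.
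The projection of $K(x,\cdot)$ on the span of the $\nabla\Phi_i$ is $\sum_i(A_iK)(x)\nabla\Phi^i$.
Hence
\begin{align}\label{Gamma0}
\Gamma(\theta)\ge\Gamma_0(\theta):=\sum_{i,j}G^{ij}\,\E[h_ih_j].
\end{align}
A series formula for $\Gamma$ is given in Section~\ref{sec:West}.

The lower bound rests on the following finite-sample statement.

\begin{lemma}\label{lem:finite}
Let $n\ge2$, and let $T$ be an estimator that is symmetric in the observations, with mean $m$.
Put
\begin{align*}
v(y;\theta)&=n\E[\nabla_2T\mid x_2=y],\\
K(x,y;\theta)&=(n-1)\left(n\E[\nabla_2T\mid x_1=x,x_2=y]-v(y;\theta)\right).
\end{align*}
Then $K(\cdot,\cdot;\theta)\in\Kc$,
\begin{align}\label{bessel}
n^2\Delta_\theta(T)\ge n\,\E\Big\|v-\sum_j\partial_jm\,\nabla\Phi^j\Big\|^2+\|K\|_\theta^2,
\end{align}
and, in the sense of distributions on $\Omega$,
\begin{align}\label{mixed}
\partial_iv=\nabla(A_iK),\qquad i=1,\dots,k.
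\end{align}
\end{lemma}
\begin{proof}
By \eqref{gap} and symmetry, $n^2\Delta_\theta(T)=n\E\|Y\|^2$, where $Y=n\nabla_2T-\sum_j\partial_jm\nabla\Phi^j(x_2)$.
Consider the space of functions of $x_2$ and, for each $t\ne2$, the space of functions of $(x_t,x_2)$ with zero conditional mean given $x_2$.
These $n$ spaces are mutually orthogonal.
The projections of $Y$ on them are $v-\sum_j\partial_jm\nabla\Phi^j$ and $K(x_t,x_2)/(n-1)$.
Bessel's inequality gives \eqref{bessel}.

For the other claims, first let $T\in C_c^\infty$.
The function $n(n-1)\E[T\mid x_1=x,x_2=y]$ is symmetric and belongs to $C_c^\infty$, so it is a $C^1$-limit of finite sums of terms $\phi(x)\phi'(y)+\phi'(x)\phi(y)$.
Taking its gradient in $y$ and centering in $x$ gives $K$.
Thus $K\in\Kc$.
Next, $g(x;\theta)=n\E[T\mid x_1=x]$ satisfies $\nabla g=v$.
By \eqref{dm}, applied to $x_2,\dots,x_n$,
\[
\partial_ig(x;\theta)=n(n-1)\E[(\nabla_2T)^\top\nabla\Phi_i(x_2)\mid x_1=x]=(A_iK)(x)+(n-1)\partial_im .
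\]
Taking the gradient in $x$ gives \eqref{mixed}.

A general $T$ is approximated by symmetric $C_c^\infty$ functions.
Approximation with respect to $P_\theta^n$ gives $K\in\Kc$.
Under approximation with respect to $\int_UP_\theta^n\dd\theta$, the functions $v$ and $A_iK$ converge in $L^2(p\dd x\dd\theta)$ on $\R^d\times U$.
Since $p$ is locally bounded away from zero on $\Omega$, \eqref{mixed} passes to the limit.
\end{proof}

\begin{theorem}\label{th:lower}
Under {\rm (A1)} and {\rm (A2)}, every asymptotically unbiased sequence of estimators $T_n$ satisfies
\begin{align}\label{lower}
\liminf_{n\to\infty}\ n^2\int_\Theta\Delta_\theta(T_n)\,w(\theta)\dd\theta\ \ge\ \int_\Theta\Gamma(\theta)\,w(\theta)\dd\theta
\end{align}
for every continuous function $w\ge0$.
\end{theorem}
\begin{proof}
By monotone convergence, it suffices to prove \eqref{lower} with $\Theta$ replaced by an open set $U$ whose closure is a compact subset of $\{w>0\}$.
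We may pass to a subsequence along which the left-hand side converges to its lower limit, and assume that this limit is finite.
The excess is a nonnegative quadratic form in $T$ that is invariant under permutations of the observations.
Thus symmetrization does not increase it, and we may assume that $T_n$ is symmetric.

Let $m_n,v_n,K_n$ be as in Lemma~\ref{lem:finite}, and let $\pi_j$ be the measure $P_\theta^j({\rm d}x)\,w(\theta)\dd\theta$ on $\R^{dj}\times U$.
By \eqref{bessel}, $K_n$ is bounded in $L^2(\pi_2)$, and $v_n-\sum_j\partial_jm_n\nabla\Phi^j\to0$ in $L^2(\pi_1)$.
Since $m_n\to\chi$ in $L^1(U)$ and $\Phi^j$ is smooth, we obtain $v_n\to\nabla\psi$ as distributions on $\Omega\cap(\R^d\times U)$.

Along a further subsequence, $K_n$ converges weakly in $L^2(\pi_2)$ to some $K$.
The functions whose section belongs to $\Kc$ for almost every $\theta$ form a closed subspace of $L^2(\pi_2)$, so $K$ is one of them.
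Also, $A_iK_n\to A_iK$ weakly in $L^2(\pi_1)$, and hence as distributions.
Passing to the limit in \eqref{mixed} yields
\[
\nabla(A_iK-\partial_i\psi)=0\quad\text{on }\Omega\cap(\R^d\times U).
\]
Cover this set by countably many open boxes contained in it.
On each box, $A_iK-\partial_i\psi$ is almost everywhere a function of $\theta$ alone.
As $\Omega_\theta$ is connected, $A_iK-\partial_i\psi$ is $P_\theta$-almost surely constant for almost every $\theta\in U$.
Since $A_iK\in H$, this means that $\partial_i\psi\in L^2(P_\theta)$ and $A_iK=h_i$.
Therefore $\|K\|_\theta^2\ge\Gamma(\theta)$ for almost every $\theta\in U$.
The result follows from \eqref{bessel} and the weak lower semicontinuity of the norm of $L^2(\pi_2)$.
\end{proof}

The statistic $\chi(\theta_0)+n^{-1}\sum_t\psi(x_t;\theta_0)$ has zero excess at the single point $\theta_0$.
Averaging over $\theta$ is the usual way to discount such superefficiency, and $w$ may be supported in an arbitrarily small ball.

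We now show that the bound is attained.
Let
\[
V_0=\{\phi\in V:\ip{\phi}{\Phi_i}=0\text{ for all }i\},\qquad \Nc=\{K\in\Kc:A_iK=0\text{ for all }i\}.
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:null}
Under {\rm (A1)--(A3)}, $\Nc$ is the closed span of $\{\phi\odot\phi':\phi,\phi'\in V_0\}$.
\end{lemma}

The excess will be computed from an expansion of the gradient.
Suppose that $T$ is symmetric, $K\in\Kc$ and
\begin{align}\label{expansion}
n\nabla_1T=\nabla\psi(x_1;\theta)+\frac1n\sum_{t=2}^nK(x_t,x_1)+\varepsilon_n .
\end{align}
The middle term is orthogonal to all functions of $x_1$, and its mean square is $(n-1)\|K\|_\theta^2/n^2$.
Thus, by \eqref{gap} and the triangle inequality,
\begin{align}\label{triangle}
\left|n\Delta_\theta(T)^{1/2}-(1-1/n)^{1/2}\|K\|_\theta\right|\le\left(n\E\|\varepsilon_n\|^2\right)^{1/2}.
\end{align}

\begin{theorem}\label{th:upper}
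Under {\rm (A1)--(A3)}, $\Gamma$ is locally bounded, and there are estimators $T_n^*$ with the following properties.
The bias $\E[T_n^*]-\chi(\theta)$ and its gradient are $o(n^{-1})$ locally uniformly, $n^2\Delta_\theta(T_n^*)=O(1)$ locally uniformly, and $n^2\Delta_\theta(T_n^*)\to\Gamma(\theta)$ for every $\theta$.
Consequently, equality holds in \eqref{lower} for every compactly supported $w$, and
\[
\VW(T_n^*)=\frac{(\partial\chi)^\top G^{-1}\partial\chi}{n}+\frac{\Gamma(\theta)}{n^2}+o(n^{-2})\qquad\text{for every }\theta\in\Theta .
\]
\end{theorem}
\begin{proof}
In Steps 1--4 we fix a compact set $C\subset\Theta$, and all estimates are uniform in $\theta\in C$.

\emph{Step 1: a family of estimators.}
Let $u_1,u_2,\dots$ be dense in $C_c^\infty(\R^d)$ for the norm $\|u\|_\infty+\|\nabla u\|_\infty$.
Then the $\tilde u_a$ are dense in $V$ for every $\theta$.
The functions $z_a(\theta)=\E[u_a]$ are smooth by repeated use of \eqref{diff}, and they separate the points of $\Theta$.
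Their gradients $(\ip{u_a}{\Phi_i})_i$ span $\R^k$, because $\Phi_i\in V$ and $G$ is nonsingular.
By compactness, finitely many of them form an immersion at all points of $C$.
An immersion is locally injective, and the remaining pairs of points of $C$ form a compact set.
Hence $(z_1,\dots,z_{N_0})$ is also injective on $C$ for large $N_0$, and so embeds a neighborhood of $C$.

The tubular neighborhood theorem gives a smooth $\Theta$-valued map $F$, defined near the image of $C$, with $F(z_1(\theta),\dots,z_{N_0}(\theta))=\theta$ near $C$.
Let $\rho$ be a smooth function with compact support in the domain of $F$ that equals one near the image of $C$.
For $N\ge N_0$, put $u=(u_1,\dots,u_N)$, $z=(z_1,\dots,z_N)$ and $\bar u=n^{-1}\sum_tu(x_t)$.
Regard $F$ and $\rho$ as functions of $\zeta\in\R^N$ through the first $N_0$ coordinates.
Given a smooth symmetric $N\times N$ matrix function $R$ on $\Theta$, define
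\begin{align*}
\Lambda(x;\zeta)&=\rho(\zeta)\Big\{\chi(F(\zeta))+\psi(x;F(\zeta))+\tfrac12e(\zeta)^\top R(F(\zeta))\,e(\zeta)\Big\},\qquad e(\zeta)=\zeta-z(F(\zeta)),\\
T_n&=\frac1n\sum_{t=1}^n\Lambda(x_t;\bar u).
\end{align*}
This is a one-step estimator with a quadratic correction.
For $\zeta$ in the convex hull of the range of $u$, the $\zeta$-derivatives of $\Lambda$ and $\nabla\Lambda$ of order at most four are $O(M)$ for some envelope $M$.
In particular, $T_n$ is an estimator.

Subscripts of $\Lambda$ denote derivatives in $\zeta$, evaluated at $z(\theta)$ unless another argument is shown.
For $\theta$ near $C$ we have $e(z(\theta))=0$, and so
\begin{align}\label{La}
\Lambda_a=\sum_ih_i\frac{\partial F_i}{\partial\zeta_a},\qquad \E[\Lambda_a]=0,\qquad \sum_a\Lambda_a\,\partial_iz_a=h_i .
\end{align}

\emph{Step 2: expansion of the gradient.}
We have
\begin{align}\label{grad}
n\nabla_1T_n=\nabla\Lambda(x_1;\bar u)+\sum_a\nabla u_a(x_1)\,\frac1n\sum_{t=1}^n\Lambda_a(x_t;\bar u).
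\end{align}
Let $\delta=\bar u-z(\theta)$, and let a bar denote a sample mean.
Taylor's theorem gives
\begin{align*}
\nabla\Lambda(x_1;\bar u)&=\nabla\psi(x_1)+\sum_a\delta_a\nabla\Lambda_a(x_1)+O(M(x_1)\|\delta\|^2),\\
\frac1n\sum_t\Lambda_a(x_t;\bar u)&=\bar\Lambda_a+\sum_b\E[\Lambda_{ab}]\delta_b+\sum_b(\bar\Lambda_{ab}-\E[\Lambda_{ab}])\delta_b+O(\bar M\|\delta\|^2).
\end{align*}
Since $u$ is bounded, $\E[\|\delta\|^4\mid x_t]=O(n^{-2})$ uniformly in $x_t$.
Thus both $O$-terms have mean square $O(n^{-2})$.
The mean square of $(\bar\Lambda_{ab}-\E[\Lambda_{ab}])\delta_b$ is $n^{-4}$ times a fourfold sum over the observations.
Only $O(n^2)$ of its terms are nonzero, and each is $O(\E[M^2])$.
The contribution of $x_1$ to the terms linear in $\delta$ and $\bar\Lambda_a$ is $O(M(x_1)/n)$.
Hence \eqref{expansion} holds with $\E\|\varepsilon_n\|^2=O(n^{-2})$ and with the kernel
\[
K_R=\sum_au_a\odot\Lambda_a+\frac12\sum_{a,b}\E[\Lambda_{ab}]\,u_a\odot u_b\in\Kc .
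\]

\emph{Step 3: the kernels $K_R$ are dense in the feasible set.}
Differentiating $\E[\Lambda_a]=0$ by \eqref{diff} gives $\ip{\Lambda_a}{\Phi_i}+\sum_b\E[\Lambda_{ab}]\partial_iz_b=0$.
Therefore, by \eqref{La},
\[
A_iK_R=\sum_a\tilde u_a\Big(\ip{\Lambda_a}{\Phi_i}+\sum_b\E[\Lambda_{ab}]\partial_iz_b\Big)+\sum_a\Lambda_a\partial_iz_a=h_i .
\]
So $K_R$ is feasible.
Put $\omega_i=\sum_a(\partial F_i/\partial\zeta_a)\tilde u_a$.
Then $\ip{\omega_i}{\Phi_j}=\delta_{ij}$, so $\Pi\phi=\phi-\sum_i\ip{\phi}{\Phi_i}\omega_i$ is a bounded projection of $V$ onto $V_0$.
Since $\sum_b(\partial e_a/\partial\zeta_b)\tilde u_b=\Pi\tilde u_a$, we have
\[
K_R=K_0+\frac12\sum_{a,b\le N}R_{ab}(\theta)\,\Pi\tilde u_a\odot\Pi\tilde u_b ,
\]
where $K_0$ does not depend on $N$.
The $\Pi\tilde u_a$ are dense in $V_0$.
By Lemma~\ref{lem:null}, $\Gamma(\theta)$ is therefore the infimum of $\|K_R\|_\theta^2$ over all $N$ and all constant matrices $R$.
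Each $\|K_R\|_\theta^2$ is continuous on $C$ by (A3).
As $C$ is arbitrary, $\Gamma$ is finite and upper semicontinuous on $\Theta$, and hence locally bounded.

Let $\gamma>\Gamma$ be a continuous function.
Each point of $C$ has a neighborhood in $C$ on which $\|K_R\|_\theta^2<\gamma(\theta)$ for some constant $R$.
Take a finite subcover, pad the matrices with zeros to a common size, and combine them by a smooth partition of unity.
Since $\|K_R\|_\theta^2$ is convex in $R(\theta)$, the resulting function $R$ satisfies
\begin{align}\label{near}
\Gamma(\theta)\le\|K_R\|_\theta^2<\gamma(\theta),\qquad\theta\in C.
\end{align}

\emph{Step 4: bias correction.}
Let $m_n(\theta)=\E[T_n]$.
By \eqref{dm} and \eqref{grad}, each of $m_n$ and $\partial_im_n$ is a sum of terms $\E[\Xi(x_1,x_2;\bar u)]$ with coefficients $1$, $1/n$ or $1-1/n$.
Here $\Xi$ does not depend on $n$, and its $\zeta$-derivatives of order at most three are continuous in $\theta$ and $O(M(x_1)^2+M(x_2)^2)$.
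Given $(x_1,x_2)$, the vector $\delta$ has mean $(\tilde u(x_1)+\tilde u(x_2))/n$, second moment ${\rm Cov}_\theta(u)/n+O(n^{-2})$, and third absolute moment $O(n^{-3/2})$.
Expand $\Xi$ to second order around $z(\theta)$.
By \eqref{La}, the leading terms of $m_n$ and $\partial m_n$ are $\chi$ and $\partial\chi$.
It follows that $n(m_n-\chi)$ and $n(\partial m_n-\partial\chi)$ converge uniformly on $C$ to continuous functions.
Thus the first limit $\beta_0$ is $C^1$ in the interior of $C$, and the second limit is $\partial\beta_0$ there.

For a smooth function $\beta$ on $\Theta$, the statistic $S_n=\rho(\bar u)\beta(F(\bar u))$ has $n\nabla_1S_n$ bounded.
Moreover, $\E[S_n]\to\beta$ and, by \eqref{dm}, $\partial\E[S_n]\to\partial\beta$ uniformly on $C$.
Hence $T_n-S_n/n$ has the same expansion as $T_n$ in Step 2, and $n$ times its bias converges, together with its gradient, to $\beta_0-\beta$.
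On any compact subset of the interior of $C$, we can make $\beta_0-\beta$ and its gradient arbitrarily small.

\emph{Step 5: diagonal argument.}
Let $C_1,C_2,\dots$ be compact sets exhausting $\Theta$, each contained in the interior of the next.
By upper semicontinuity, there are continuous functions $\gamma_r>\Gamma$ that decrease pointwise to $\Gamma$.
Apply Steps 1--4 with $C=C_{r+1}$ and $\gamma=\gamma_r$.
We obtain estimators $T_{n,r}$, kernels $K_r$ satisfying \eqref{near}, and increasing integers $n_r$ with the following property.
For $n\ge n_r$ and $\theta\in C_r$, the bias of $T_{n,r}$ and its gradient have norm at most $1/(rn)$, and $n\E\|\varepsilon_n\|^2\le1/r$.
Set $T_n^*=T_{n,r}$ for $n_r\le n<n_{r+1}$, and $T_n^*=0$ for $n<n_1$.
The assertions follow from \eqref{gap}, \eqref{triangle}, \eqref{near} and dominated convergence.
\end{proof}

In view of Theorems~\ref{th:lower} and \ref{th:upper}, we call $T_n$ \emph{second-order Wasserstein efficient} at $\theta$ if $n^2\Delta_\theta(T_n)\to\Gamma(\theta)$.
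Theorem~\ref{th:upper} is an existence result, and it does not give a rate for the remainder.

The results also cover vector estimands.
The minimizer $K^*$ in \eqref{Gamma} is linear in $\chi$, and $\|K_r-K^*\|_\theta^2=\|K_r\|_\theta^2-\Gamma(\theta)\to0$.
Thus $T_n^*$ satisfies \eqref{expansion} with $K=K^*$ and $n\E\|\varepsilon_n\|^2\to0$.
If each component of a vector estimand is estimated in this way, then every linear combination is second-order Wasserstein efficient.

We also obtain a quantitative form of the conditions for exact attainment in \cite{NM,GJS}: there is no rate between exact attainment and $n^{-2}$.

\begin{corollary}
Assume {\rm (A1)--(A3)}, and suppose that $\Theta$ is connected and $\Omega_\theta$ does not depend on $\theta$.
Then exactly one of the following holds.
\begin{enumerate}
\item There is a function $g$ such that $n^{-1}\sum_tg(x_t)$ is unbiased for $\chi$ and has zero excess for all $n$ and $\theta$.
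\item There are a compact set $C$ and $c>0$ such that $\liminf_nn^2\sup_{\theta\in C}\Delta_\theta(T_n)\ge c$ for every asymptotically unbiased sequence $T_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The two cases exclude each other.
The function $\Gamma_0$ is continuous.
If it is not identically zero, the second case follows from \eqref{Gamma0} and Theorem~\ref{th:lower}.
Otherwise, $\partial_i(\chi+\psi)=h_i=0$ on $\Omega$.
Then, for any fixed $\theta_0$, the function $g=\chi(\theta_0)+\psi(\cdot;\theta_0)$ equals $\chi(\theta)+\psi(\cdot;\theta)$ on $\Omega_\theta$ for all $\theta$, which gives the first case.
\end{proof}

\section{Second-order efficiency of the Wasserstein estimator}\label{sec:West}
The Wasserstein estimator $\hat\theta_W$ solves $\sum_t\Phi(x_t;\hat\theta_W)=0$.
For atypical samples this equation may have no root or several roots.
We therefore call a sequence of estimators $T_n$ a \emph{version of $\chi(\hat\theta_W)$ at $\theta$} if, with $P_\theta$-probability tending to one, $T_n=\chi(\hat\theta_n)$ for a root $\hat\theta_n$, where $\hat\theta_n\to\theta$ in probability.
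For $\phi\in V$, let $\phi^\perp=\phi-\sum_i\ip{\phi}{\Phi_i}\Phi^i\in V_0$.
Define
\begin{align*}
\Gamma_W(\theta)&=\Gamma_0(\theta)+\sum_{i,j}\E[\Phi^i\Phi^j]\,\ip{h_i^\perp}{h_j^\perp},\\
B(\phi,\phi')&=\sum_i\left(\E[\Phi^i\phi]\,\ip{h_i^\perp}{\phi'}+\E[\Phi^i\phi']\,\ip{h_i^\perp}{\phi}\right),\qquad\phi,\phi'\in V_0 .
\end{align*}

\begin{theorem}\label{th:West}
Assume {\rm (A1)--(A3)}, and fix $\theta$ such that $\E[M^6]<\infty$ for every envelope $M$.
\begin{enumerate}
\item Every version $T_n$ of $\chi(\hat\theta_W)$ at $\theta$ satisfies $\liminf_nn^2\Delta_\theta(T_n)\ge\Gamma_W(\theta)$, and some version satisfies $n^2\Delta_\theta(T_n)\to\Gamma_W(\theta)$.
\item We have $\Gamma(\theta)\le\Gamma_W(\theta)$, with equality if and only if $B=0$ on $V_0\times V_0$.
\item If $\phi_1,\phi_2,\dots$ span a dense subspace of $V_0$, with $\E[\phi_a\phi_b]=\delta_{ab}$ and $\ip{\phi_a}{\phi_b}=\lambda_a\delta_{ab}$, then
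\begin{align}\label{series}
\Gamma(\theta)=\Gamma_W(\theta)-\frac12\sum_{a,b}\frac{B(\phi_a,\phi_b)^2}{\lambda_a+\lambda_b}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $U$ be a small ball around $\theta$, and let $\mathbb{H}$ be the Sobolev space $H^r(U;\R^k)$ with an integer $r>k/2+4$.
The evaluation map $(\zeta,\eta)\mapsto\zeta(\eta)$ is $C^3$ on $\mathbb{H}\times U$.
The map $\xi(x)=\Phi(x;\cdot)$ is smooth from $\R^d$ to $\mathbb{H}$, and $\xi$ and $\nabla\xi$ are $O(M)$.
The function $\xi_0=\E[\xi]$ vanishes at $\theta$, where its Jacobian is $-G$ by \eqref{diff}.
By the implicit function theorem, each $\zeta$ near $\xi_0$ has a unique zero $\vartheta(\zeta)$ in a fixed neighborhood of $\theta$, and $\vartheta$ is $C^3$.
Multiplying $\chi\circ\vartheta$ by a cutoff function of $\|\zeta-\xi_0\|^2$, we obtain $J:\mathbb{H}\to\R$ that equals $\chi\circ\vartheta$ near $\xi_0$ and is bounded together with its first three derivatives.
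By the law of large numbers, $T_n=J(\bar\xi)$ is a version of $\chi(\hat\theta_W)$, and every other version agrees with it with probability tending to one.

We have $n\nabla_1T_n=DJ(\bar\xi)[\nabla\xi(x_1)]$.
Expand this to first order around $\xi_0$.
The remainder is $O(\|\bar\xi-\xi_0\|^2M(x_1))$.
Its mean square is $O(n^{-2})$ by H\"older's inequality and the Marcinkiewicz--Zygmund bound $\E\|\bar\xi-\xi_0\|^6=O(n^{-3})$.
The contribution of $x_1$ to $\bar\xi-\xi_0$ gives a term $O(M(x_1)^2/n)$.

To identify the other terms, put
\[
\alpha=G^{-1}\partial\chi,\qquad q_i=\alpha^\top(\partial_i\Phi-\E[\partial_i\Phi]),\qquad s_{ij}=\partial_i\partial_j\chi+\alpha^\top\E[\partial_i\partial_j\Phi].
\]
Differentiating $(\xi_0+\epsilon v)(\vartheta(\xi_0+\epsilon v))=0$ twice at $\epsilon=0$, and writing $\dot\vartheta=G^{-1}v(\theta)$, we find
\[
DJ(\xi_0)[v]=\alpha^\top v(\theta),\qquad D^2J(\xi_0)[v,v]=2\sum_i\alpha^\top\partial_iv(\theta)\,\dot\vartheta_i+\sum_{i,j}s_{ij}\dot\vartheta_i\dot\vartheta_j .
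\]
Hence \eqref{expansion} holds with $\E\|\varepsilon_n\|^2=O(n^{-2})$ and with the kernel
\[
K_W=\sum_iq_i\odot\Phi^i+\frac12\sum_{i,j}s_{ij}\,\Phi^i\odot\Phi^j\in\Kc .
\]
Differentiating the identity $\alpha^\top\E[\partial_j\Phi]+\partial_j\chi=0$ by \eqref{diff} gives $(G\partial_i\alpha)_j=s_{ij}+\ip{q_j}{\Phi_i}$.
Therefore
\[
A_iK_W=q_i+\sum_j(\ip{q_j}{\Phi_i}+s_{ij})\Phi^j=q_i+(\partial_i\alpha)^\top\Phi=h_i .
\]
Thus $K_W$ is feasible and $q_i^\perp=h_i^\perp$.
Decomposing $K_W(x,\cdot)$ along the span of the $\nabla\Phi_i$ and its orthogonal complement, we get
\begin{align}\label{KW}
K_W(x,y)=\sum_ih_i(x)\nabla\Phi^i(y)+\sum_i\Phi^i(x)\nabla h_i^\perp(y).
\end{align}
So $\|K_W\|_\theta^2=\Gamma_W(\theta)$, and \eqref{triangle} gives $n^2\Delta_\theta(T_n)\to\Gamma_W(\theta)$.

Now let $T_n'$ be any version, and put $Z_t=\sqrt n(n\nabla_tT_n-\nabla\psi(x_t))$.
The variable $Z_1$ differs by $o(1)$ in $L^2$ from $n^{-1/2}\sum_{t\ge2}K_W(x_t,x_1)$, which is bounded in $L^4$.
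Hence $\|Z_t\|^2$ is uniformly integrable in $n$ and $t$.
On the event $\{T_n'=T_n\}$, the gradients of $T_n'$ and $T_n$ agree almost surely.
Restricting the expectation in \eqref{gap} to this event, we obtain
\begin{align*}
n^2\Delta_\theta(T_n')&\ge\inf_{c}\frac1n\sum_t\E\left[1(T_n'=T_n)\,\|Z_t+\nabla(c^\top\Phi)(x_t)\|^2\right]\\
&\ge\inf_c\left\{\Gamma_W(\theta)+c^\top Gc-o(1)(1+\|c\|^2)\right\},
\end{align*}
where $o(1)$ does not depend on $c$.
This proves the first part.

The feasible set is $K_W+\Nc$, so $\Gamma_W-\Gamma$ is the squared norm of the projection of $K_W$ on $\Nc$.
By \eqref{KW}, the inner product of $K_W$ and $\phi\odot\phi'$ is $B(\phi,\phi')$ for $\phi,\phi'\in V_0$.
The second part thus follows from Lemma~\ref{lem:null}.
In the third part, the kernels $\phi_a\odot\phi_b$ with $a\le b$ form an orthogonal basis of $\Nc$.
Their squared norms are $\lambda_a+\lambda_b$ for $a<b$ and $4\lambda_a$ for $a=b$.
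Parseval's identity gives \eqref{series}.
\end{proof}

For one-parameter models, the criterion takes a simple form.

\begin{corollary}\label{cor:one}
In Theorem~\ref{th:West}, let $k=1$ and $\chi'(\theta)\ne0$.
Some version of $\chi(\hat\theta_W)$ is second-order Wasserstein efficient at $\theta$ if and only if at least one of the following holds at $\theta$.
\begin{enumerate}
\item[(a)] The derivative $\partial\Phi$ is an affine function of $\Phi$ on $\Omega_\theta$.
\item[(b)] The Fisher score is proportional to $\Phi$, that is, $\partial p=c\,\Phi p$ weakly for some constant $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
The quadratic form $B(\phi,\phi)=2G^{-1}\E[\Phi\phi]\ip{h_1^\perp}{\phi}$ is a product of two linear forms.
It vanishes on $V_0$ if and only if one of them does.
The form $\ip{h_1^\perp}{\cdot}$ vanishes if and only if $h_1^\perp=0$.
This is (a), since $h_1$ differs from $G^{-1}\chi'\,\partial\Phi$ by an affine function of $\Phi$.
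The form $\E[\Phi\,\cdot\,]$ vanishes on $V_0$ if and only if it is proportional to $\ip{\cdot}{\Phi}$ on $V$.
By (A2), this is (b).
\end{proof}

Condition (a) is the differential form of the condition, found in \cite{NM}, that the model is an e-geodesic of the Otto metric up to reparametrization.
If (b) holds for all $\theta$, the Wasserstein score equation is the likelihood equation.
The latter condition also appears in the study of score matching by Nagai and Yano \cite{NY}.
Apart from these two cases, the Wasserstein counterpart of the second-order efficiency of the MLE fails.
The next example, a location-scale family with known second moment, shows that the loss can be large.

\begin{proposition}
Let $x=\sin\theta+z\cos\theta$ with $|\theta|<\pi/2$, where $z$ has a positive continuous symmetric density on $\R$ with variance one and finite moments of all orders.
Let $\chi(\theta)=\theta$ and $q=({\rm E}[z^4]-1)/4$.
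Then
\[
\Gamma_W(\theta)=q+\cos^2\theta\,(\cos^2\theta+q\sin^2\theta),\qquad
\Gamma(\theta)\le q+\frac{q\cos^2\theta}{\sin^2\theta+q\cos^2\theta},
\]
with equality if $z$ is Gaussian.
\end{proposition}
\begin{proof}
Write $s=\sin\theta$, $c=\cos\theta$, $z=(x-s)/c$ and $y=(z^2-1)/2$.
Then $\Phi=c(cz-sy)$ and $G=1$, and the assumptions of Theorem~\ref{th:West} hold.
The function $\nu=c(sz+cy)$ belongs to $V_0$, and $\ip{\nu}{\nu}=1$.
Differentiation gives $h_1=-y=(s/c)\Phi-\nu$, so $h_1^\perp=-\nu$.
Since ${\rm E}[y^2]=q$ and ${\rm E}[zy]=0$,
\[
\E[\Phi^2]=c^2(c^2+qs^2),\qquad\E[\nu^2]=c^2(s^2+qc^2),\qquad\E[\Phi\nu]=c^3s(1-q).
\]
This gives $\Gamma_W$.
Projecting $K_W$ on $\nu\odot\nu$ gives $\Gamma\le\Gamma_W-\E[\Phi\nu]^2/\E[\nu^2]$, which is the stated bound.
If $z$ is Gaussian, apply \eqref{series} to $\nu$ and the Hermite polynomials in $z$ of degree at least three, all normalized.
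Only the term $B(\nu,\nu)$ can be nonzero, so equality holds.
\end{proof}

At $\theta=\pi/4$, the Gaussian model has $\Gamma=5/6$ and $\Gamma_W=7/8$.
For a general $z$ at the same point, $\Gamma\le2q$ and $\Gamma_W\ge1/4$.
A symmetric mixture of two narrow Gaussians makes $q$ arbitrarily small, so the ratio $\Gamma_W/\Gamma$ is unbounded.

\section{Second-order Wasserstein efficiency in location-scale families}\label{sec:ls}
We finally consider
\begin{align}\label{ls}
p(x;\theta)=\frac1\sigma f\left(\frac{x-\mu}{\sigma}\right),\qquad\theta=(\mu,\sigma)\in\R\times(0,\infty).
\end{align}
We assume that $f$ has mean zero and variance one, is positive and continuous on an open interval, and vanishes outside it.
The interval may be unbounded.
Let $z=(x-\mu)/\sigma$ and $\kappa={\rm E}[z^4]\in(1,\infty]$.
Conditions (A1) and (A2) hold with $\Phi_\mu=\sigma z$, $\Phi_\sigma=\sigma(z^2-1)/2$ and $G=I$.
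The Wasserstein estimator $\hat\theta_W$ consists of the sample mean and $\hat\sigma_W=(n^{-1}\sum_t(x_t-\bar x)^2)^{1/2}$.
Write $\E[\hat\sigma_W]=c_n\sigma$.
The proof of \cite[Theorem~2]{NM} shows that $c_n\to1$ and that, for $n\ge2$ and $b=(b_1,b_2)^\top$,
\begin{align}\label{NMgap}
\VW(b^\top\hat\theta_W)=\frac{\|b\|^2}{n},\qquad\Delta_\theta(b^\top\hat\theta_W)=b_2^2\,\frac{1-c_n^2}{n}.
\end{align}

\begin{theorem}\label{th:ls}
In the family \eqref{ls}, let $\chi(\theta)=b^\top\theta$ with $b_2\ne0$.
For every asymptotically unbiased sequence $T_n$ and every continuous probability density $w$ on $\Theta$,
\[
\liminf_{n\to\infty}n^2\int\Delta_\theta(T_n)\,w(\theta)\dd\theta\ \ge\ b_2^2\,\frac{\kappa+3}{4}\ =\ \lim_{n\to\infty}n^2\Delta_\theta(b^\top\hat\theta_W).
\]
In particular, an excess of order $n^{-2}$, locally uniformly in $\theta$, is possible if and only if $\kappa<\infty$.
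\end{theorem}
\begin{proof}
We have $\psi=b^\top\Phi$, $h_\mu=-b_2z$ and $h_\sigma=-b_2(z^2-1)/2$.
If $\kappa=\infty$, then $\Gamma=\infty$.
Otherwise, \eqref{Gamma0} gives $\Gamma\ge b_2^2(1+(\kappa-1)/4)$.
The inequality thus follows from Theorem~\ref{th:lower}.
For $\kappa=\infty$, the equality follows by taking $T_n=b^\top\hat\theta_W$, whose excess does not depend on $\theta$.

Let $\kappa<\infty$ and $S=\hat\sigma_W/\sigma$.
Since ${\rm E}[S^2]=1-1/n$, we have $n(1-c_n^2)=1+n{\rm Var}(S)$.
Now $S^2-1=n^{-1}\sum_t(z_t^2-1)-\bar z^2$ and ${\rm E}[\bar z^4]=O(n^{-2})$.
Hence $\sqrt n(S^2-1)$ converges in distribution to ${\rm N}(0,\kappa-1)$, and its second moment converges to $\kappa-1$.
Its square is therefore uniformly integrable, and so is $n(S-1)^2\le n(S^2-1)^2$.
By the delta method, $n{\rm Var}(S)\to(\kappa-1)/4$.
Substituting this into \eqref{NMgap} completes the proof.
\end{proof}

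For $\kappa<\infty$, Theorem~\ref{th:ls} and the unbiased estimator $\hat\sigma_W/c_n$ give the minimax value
\[
\inf_T\ \sup_\theta\ \VW(T)=\frac1n+\frac{\kappa+3}{4n^2}+o(n^{-2}),
\]
where $T$ ranges over all unbiased estimators of $\sigma$.

We compare this with the Wasserstein projection estimator, which minimizes the $L^2$-Wasserstein distance to the empirical distribution.
Let $Q$ be the quantile function of $f$, and let $Q_n$ be the empirical quantile function of $z_1,\dots,z_n$.
The scale component of this estimator is $\hat\sigma_P=\sum_tk_tx_{(t)}$, where $x_{(t)}$ are the order statistics and $k_t=\int_{(t-1)/n}^{t/n}Q(u)\dd u$ \cite{AM}.
Its mean is $a_n\sigma$ with $a_n={\rm E}\int_0^1QQ_n\dd u$.
Since $Q_n\to Q$ almost everywhere and ${\rm E}\int_0^1Q_n^2\dd u=\int_0^1Q^2\dd u=1$, the convergence also holds in $L^2$, and $a_n\to1$.
By \eqref{gap},
\[
n^2\Delta_\theta(\hat\sigma_P)=\sum_t{\rm E}[(nk_t-a_nz_{(t)})^2]\ge a_n^2\int_0^1n{\rm Var}(Q_n(u))\dd u .
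\]
For each $u$, $\sqrt n(Q_n(u)-Q(u))$ converges in distribution to ${\rm N}(0,u(1-u)/f(Q(u))^2)$ \cite[Chapter~21]{vV}.
Thus Fatou's lemma yields
\[
\liminf_{n\to\infty}n^2\Delta_\theta(\hat\sigma_P)\ge\int_0^1\frac{u(1-u)}{f(Q(u))^2}\dd u .
\]
For the uniform distribution, this integral is $2$, whereas the optimal coefficient is $6/5$.
For the Gaussian and Laplace distributions it diverges, whereas the optimal coefficients are $3/2$ and $9/4$.
In these families, the Wasserstein estimator therefore has a smaller second-order excess than the projection estimator.
It would be interesting to find the corresponding second-order term for the trade-off between variance and Wasserstein variance studied in \cite{JYGS}.

\appendix
\section{Proof of Lemma~\ref{lem:null}}
Let $\mathcal{N}'$ be the closed span in the statement.
Since
\begin{align}\label{Aodot}
A_i(\phi\odot\phi')=\ip{\phi'}{\Phi_i}\phi+\ip{\phi}{\Phi_i}\phi',\qquad\phi,\phi'\in V,
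\end{align}
we have $\mathcal{N}'\subset\Nc$.
For the converse, let $H_0$ be the closure of $V_0$ in $H$, and let $D$ and $D_0$ be the closures of $\nabla V$ and $\nabla V_0$ in $L^2(P_\theta;\R^d)$.
By (A3), $\Phi_i\in V$, so $D$ is the orthogonal sum of $D_0$ and the span of the $\nabla\Phi_i$.
The space $\Kc$ is contained in the Hilbert tensor product $H\otimes D$, and hence $\Nc\subset H\otimes D_0$.

We first show that $\Nc\subset H_0\otimes D_0$.
Let $s\in H$ be orthogonal to $H_0$.
The functional $\phi\mapsto\E[s\phi]$ on $V$ vanishes on $V_0$, so it equals $\sum_ic_i\ip{\phi}{\Phi_i}$ for some constants $c_i$.
By \eqref{Aodot},
\[
\int s(x)K(x,y)\,p(x;\theta)\dd x=\sum_ic_i\nabla(A_iK)(y)
\]
for $K=\phi\odot\phi'$.
As distributions on $\Omega_\theta$, both sides are continuous in $K$, so the identity holds for all $K\in\Kc$.
For $K\in\Nc$ the right-hand side is zero, which proves the claim.

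The form $\ip{\cdot}{\cdot}$ with domain $V_0$ is closed, nonnegative and densely defined in $H_0$.
Let $L$ be the associated self-adjoint operator, so that $V_0$ is the domain of $L^{1/2}$ and $\ip{\phi}{\phi}=\E[(L^{1/2}\phi)^2]$.
For $\epsilon>0$, let $S_\epsilon:H\to V_0$ be the orthogonal projection on $H_0$ followed by $(1+\epsilon L)^{-1}$.
Define $S_\epsilon'\nabla\phi=\nabla S_\epsilon\phi$ for $\phi\in V$.
By the spectral theorem, $S_\epsilon$ on $H_0$ and $S_\epsilon'$ on $\nabla V_0$ are contractions that converge strongly to the identity as $\epsilon\to0$.
The operator $S_\epsilon'$ extends to $D_0$ with the same properties.
It then extends to a bounded operator on $D$, since the complement of $D_0$ is spanned by the finitely many $\nabla\Phi_i$.

The operator $S_\epsilon\otimes S_\epsilon'$ is bounded on $H\otimes D$ and sends $\phi\odot\phi'$ to $S_\epsilon\phi\odot S_\epsilon\phi'$.
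Hence it maps $\Kc$ into $\mathcal{N}'$.
On $H_0\otimes D_0$ it converges strongly to the identity.
Therefore every $K\in\Nc$ is a limit of elements of $\mathcal{N}'$, and $\Nc=\mathcal{N}'$.
\qed

\end{document}
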